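# The Price of an Unknown Ambiguity Radius for Robust Tolls in Affine Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** To design a distributionally robust toll, an operator must choose a radius that bounds how far the true latency model lies from the estimated one. This work determines how much depends on that choice. We consider flow-independent tolls on acyclic, single origin-destination networks with affine latencies, whose random offsets are non-negative and have a mean in a Euclidean ball. For every $r\ge0$, we characterize the exact worst-case loss from designing for $r$ times the true radius. The nominal toll ($r=0$) loses a factor of $(5+4\sqrt2)/7\approx1.522$, and the factor is asymptotic to $\sqrt{r/8}$ for large $r$. We then construct networks on which every toll, however designed, loses a factor arbitrarily close to $4/3$ at some radius. Thus, when the radius is unknown, no toll rule has a better worst-case guarantee than charging nothing. Finally, under the full-utilization constraint of Chiu, Li, and Ferguson, robust tolls improve on the nominal toll by a factor of at most $1+1/(4m)$, where $m$ is the number of non-bridge edges.

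## I. Introduction

Marginal-cost tolls steer selfish users to a system-optimal flow when the latency functions are known [2]. In practice these functions are estimated, and a toll remains in place while road conditions drift. Chiu, Li, and Ferguson [1] address this difficulty through distributionally robust optimization. For affine latencies, and for tolls constrained to keep every edge in use, they minimize the worst-case expected latency over an ambiguity set of radius $\epsilon$ by convex programming. In a two-link experiment, they vary the anticipated and actual radii independently. The correctly calibrated toll performs best, and improves on the nominal toll by up to about $1.5\%$.

That experiment leaves open how large the benefit of robustness can be, and how much of it survives when the radius is not known. Earlier work treats other errors in toll design. Fixed tolls can lose optimality when the demand or the network changes [3], although demand-independent optimal tolls exist for affine latencies [4]. Model errors are analyzed for atomic games in [5], and [6] gives instance-dependent additive bounds for tolls calibrated to the wrong demand. For flow-dependent marginal-cost tolls with a common multiplicative error, underestimation is never worse than not tolling [7]. Uncertainty sets of unknown size are studied in robust combinatorial optimization [8], where there is no equilibrium response. To our knowledge, no tight bound was known for tolls designed with a wrong or unknown radius.

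We make three contributions, all in the affine, single origin-destination model of Sec. II. First, we show that the small gain observed in [1] cannot become large within the feasible toll set of that paper: the largest possible relative gain is of order $1/m$ (Thm. 1). Second, we drop the utilization constraint and, for non-negative offsets, determine the exact loss at every ratio of anticipated to actual radius (Thm. 2). Both underestimating and overestimating the radius can be worse than not tolling. Third, we prove a lower bound that applies to all deterministic flow-independent tolls. Without knowledge of the radius, the best achievable guarantee is exactly $4/3$ (Thm. 3), which is the price of anarchy of untolled routing [9].

Our upper bounds start from the variational inequality argument of Correa, Schulz, and Stier-Moses [10]. Our constructions let the same edges be used either in series or in parallel, an idea familiar from the generalized Braess graphs [11].

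*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the all-ones vector, $[n]:=\{1,\dots,n\}$, and $(t)_+:=\max\{t,0\}$. For a diagonal matrix $B\succeq0$, set $\langle u,w\rangle_B:=u^\top Bw$ and $\|u\|_B^2:=u^\top Bu$. Given a function $\pi$ on nodes, $\Delta\pi_e$ is its value at the head of edge $e$ minus its value at the tail. Vector inequalities are componentwise.

## II. Problem Setup

### A. Network Structure

We consider an acyclic network with edge set $E$, origin $s$, destination $d$, and positive demand. Parallel edges are allowed, and every edge lies on an $s$–$d$ path. The feasible flows form the polytope $F=\{f\ge0:Rf=\eta\}$. Here $R$ is the incidence matrix without the row of $d$, and $\eta$ is the demand vector. A *circulation* is a vector $w$, with entries of either sign, such that $Rw=0$.

### B. Selfish Routing and Tolls

Edge $e$ has latency $\beta_ef_e+\alpha_e$, with a known slope $\beta_e>0$ and a random offset $\alpha_e$. With $B:=\mathrm{diag}\{\beta\}$, the system-wide latency is
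$$L(f,\alpha):=\|f\|_B^2+\alpha^\top f .$$
The designer fixes a toll $\tau\in\mathbb R^E_{\ge0}$, and users then respond to the realized offsets. The equilibrium is the unique $f\in F$ satisfying
$$(Bf+\alpha+\tau)^\top(z-f)\ge0\qquad\forall z\in F. \tag{1}$$
It is the projection of $-B^{-1}(\alpha+\tau)$ onto $F$ in the norm $\|\cdot\|_B$, so it is continuous in $\alpha$. Its latency is denoted by $g(\alpha,\tau):=L(f,\alpha)$.

### C. Modeling Ambiguity

The designer estimates the mean offset to be $\theta\ge0$. An *instance* consists of the network, the demand, $\beta$, and $\theta$. In the setting of [1], the worst-case latency depends on the ambiguity set only through the ball of possible means. We therefore let $\mathcal D_\epsilon$ be the set of distributions on $\mathbb R^E_{\ge0}$ whose mean lies within Euclidean distance $\epsilon$ of $\theta$, and define
$$W(\tau,\epsilon):=\sup_{\mu\in\mathcal D_\epsilon}\mathbb E_{\alpha\sim\mu}[g(\alpha,\tau)].$$
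Remark 1 relates $\mathcal D_\epsilon$ to the Gelbrich and Wasserstein balls of [1].

## III. Preliminaries

Sec. III-A identifies the benchmark for a known radius, Sec. III-B gives a tool for our constructions, and Sec. III-C states the problem.

### A. Robust Tolls for a Known Radius

Define
$$\mathrm{OPT}(\epsilon):=\min_{x\in F}\ L(x,\theta)+\epsilon\|x\|. \tag{2}$$
Let $x_\epsilon$ be the unique minimizer. We call $\tau_\epsilon:=Bx_\epsilon$ the *robust toll for radius $\epsilon$*. The *nominal toll* $\tau_0$ is the marginal-cost toll of the estimated model.

**Proposition 1.** *Let $x\ge0$, $\alpha\in\mathbb R^E$, and $z\in F$, and let $f$ be the equilibrium under the toll $Bx$. Then*
$$g(\alpha,Bx)\le L(z,\alpha)+\langle f-z,\,z-x\rangle_B. \tag{3}$$
*Moreover:*

*(a) If $x\in F$, then $\mathbb E_\mu[g(\alpha,Bx)]\le L(x,\theta)+\epsilon\|x\|$ for every distribution $\mu$ on $\mathbb R^E$ with mean within $\epsilon$ of $\theta$.*

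*(b) $\min_\tau W(\tau,\epsilon)=W(\tau_\epsilon,\epsilon)=\mathrm{OPT}(\epsilon)$.*

*(c) $W(0,\epsilon)\le\frac43\mathrm{OPT}(\epsilon)$.*

*Proof.* Inequality (3) is a rearrangement of (1) with $\tau=Bx$. Taking $z=x$ gives $g(\alpha,Bx)\le L(x,\alpha)$, and (a) follows by taking expectations.

For (b), let $\alpha^\star:=\theta+\epsilon x_\epsilon/\|x_\epsilon\|\ge0$. At $x_\epsilon$, the function $L(\cdot,\alpha^\star)$ has the same value and gradient as the objective of (2). Its minimum over $F$ is therefore $\mathrm{OPT}(\epsilon)$. The point mass at $\alpha^\star$ gives $W(\tau,\epsilon)\ge\mathrm{OPT}(\epsilon)$ for every $\tau$, and (a) shows that $\tau_\epsilon$ attains this bound.

For (c), we follow [10] and take $x=0$ and $z=x_\epsilon$ in (3). If $\alpha\ge0$, then $\langle f-z,z\rangle_B\le\frac14\|f\|_B^2\le\frac14g(\alpha,0)$. Taking expectations proves the claim. ∎

We next recall the program of [1]. Let
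$$f^\circ:=B^{-1}R^\top(RB^{-1}R^\top)^{-1}\eta,\qquad \Gamma:=B^{-1}-B^{-1}R^\top(RB^{-1}R^\top)^{-1}RB^{-1}\succeq0 .$$
For disturbances that lie within distance $\delta$ of their mean, [1] restricts tolls to the *full-utilization set*
$$\mathcal T(\epsilon,\delta):=\{\tau\ge0:\ f^\circ-\Gamma(\theta+\tau)\ge\|\Gamma\|(\epsilon+\delta)\mathbf 1\}.$$
By Thm. 1 and the proof of Thm. 2 in [1], the worst-case expected latency of such a toll over their ambiguity set is
$$P(\tau,\epsilon):=L(q,\theta)+\epsilon\|q\|,\qquad q:=f^\circ+\Gamma\tau .$$
The toll $\tau_\epsilon$ gives $q=x_\epsilon$. Hence, whenever $x_\epsilon>0$, it minimizes the objective of [1] over all tolls.

**Remark 1.** Let $\hat\mu$ be a nominal distribution with mean $\theta$. The Gelbrich and Wasserstein balls of radius $\epsilon$ around $\hat\mu$, restricted to non-negative offsets, are contained in $\mathcal D_\epsilon$. Our upper bounds therefore apply to them, with (2) as the benchmark. The lower bounds in Prop. 1(b) and Thms. 2 and 3 use only point masses within distance $\epsilon$ of $\theta$. When $\hat\mu$ is the point mass at $\theta$, these belong to both balls and satisfy the support condition of [1], so the three results hold verbatim for those sets.

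### B. Edge Weights

Given weights $w\in\mathbb Q^E_{>0}$, write $\|y\|_w^2:=\sum_ew_ey_e^2$ and $\|v\|_{*}^2:=\sum_ev_e^2/w_e$. The next lemma lets our examples measure flows in $\|\cdot\|_w$ and shifts of the offsets in $\|\cdot\|_*$.

**Lemma 1.** *For every instance and every $w\in\mathbb Q^E_{>0}$, there are a subdivision of the instance and a constant $D>0$ with the following properties at each radius $\epsilon/\sqrt D$.*

*(a) The objective (2) of the subdivision equals $L(x,\theta)+\epsilon\|x\|_w$. For each flow $x$, the marginal-cost tolls on the pieces of $e$ sum to $\beta_ex_e$.*

*(b) Let $\tau'$ be a toll on the subdivision, and let $\tau_e$ be its sum over the pieces of $e$. Then $W(\tau',\epsilon/\sqrt D)\ge g(\alpha,\tau)$ whenever $\alpha\ge0$ and $\|\alpha-\theta\|_*\le\epsilon$.*

*Proof.* Choose $D$ so that $Dw$ is integral. Replace each edge $e$ by a path of $Dw_e$ edges, and divide $\beta_e$, $\theta_e$, and $\alpha_e$ equally among them. Flows and path costs are unchanged. A flow $x$ now has Euclidean norm $\sqrt D\|x\|_w$, and the shift $\alpha-\theta$ has Euclidean norm $\|\alpha-\theta\|_*/\sqrt D$. ∎

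### C. Problem Statement

We measure the cost of designing for $r$ times the true radius by $\rho(r)$, and the cost of not knowing the radius by $\rho^\star$:
$$\rho(r):=\sup_{\text{instances}}\ \sup_{\epsilon>0}\ \frac{W(\tau_{r\epsilon},\epsilon)}{\mathrm{OPT}(\epsilon)},\qquad \rho^\star:=\sup_{\text{instances}}\ \inf_{\tau}\ \sup_{\epsilon>0}\ \frac{W(\tau,\epsilon)}{\mathrm{OPT}(\epsilon)}.$$
By Prop. 1(b), $\rho(0)$ is the largest factor by which any toll can improve the worst-case latency of the nominal toll. In $\rho^\star$, the toll may depend on the entire instance, with no computational restriction.

## IV. Main Results

We first bound the benefit of robustness under the constraint of [1] (Sec. IV-A). We then determine $\rho(r)$ (Sec. IV-B) and $\rho^\star$ (Sec. IV-C).

### A. The Benefit of Robustness under Full Utilization

Let $m\ge1$ be the number of non-bridge edges, that is, edges on some cycle of the underlying undirected multigraph.

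**Theorem 1 (Benefit under Full Utilization).** *Let $\tau\in\mathcal T(\epsilon,\delta)$. For every distribution $\mu$ on $\mathbb R^E$ with mean within $\epsilon$ of $\theta$,*
$$\mathbb E_\mu[g(\alpha,\tau_0)]\le\Big(1+\frac1{4m}\Big)P(\tau,\epsilon).$$
*The order $1/m$ is best possible.*

*Proof.* Write $G:=\|\Gamma\|$. Every circulation satisfies $w=\Gamma Bw$, so
$$\|w\|^2=(Bw)^\top\Gamma^2(Bw)\le G\,(Bw)^\top\Gamma(Bw)=G\|w\|_B^2. \tag{4}$$
Let $f:=f^\circ-\Gamma(\theta+\tau)\ge\epsilon G\mathbf 1$ and $q:=f^\circ+\Gamma\tau$. Their midpoint $y=f^\circ-\Gamma\theta/2$ minimizes $L(\cdot,\theta)$ on the affine space $\{u:Ru=\eta\}$. On that space, $L(u,\theta)=L(y,\theta)+\|u-y\|_B^2$. Thus $L(f,\theta)=L(q,\theta)$, and $x_0$ is the $B$-projection of $y$ onto $F$.

Put $h:=x_0-y$. If $h\ne0$, then $f-\epsilon Gh/\|h\|$ lies in $F$. The projection inequality at this point, together with (4), gives
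$$\langle f-x_0,h\rangle_B\ge\epsilon G\|h\|_B^2/\|h\|\ge\epsilon\|h\|.$$
Hence, whether or not $h=0$,
$$L(q,\theta)-L(x_0,\theta)=\|f-x_0\|_B^2+2\langle f-x_0,h\rangle_B\ge\|f-x_0\|^2/G+2\epsilon\|h\|.$$
Since $x_0-q=2h+(f-x_0)$, the triangle inequality yields
$$L(x_0,\theta)+\epsilon\|x_0\|-P(\tau,\epsilon)\le\epsilon\|f-x_0\|-\|f-x_0\|^2/G\le\epsilon^2G/4. \tag{5}$$

To bound $P$ from below, draw uniformly an edge set in which every node has even degree. These sets form a vector space over $\mathbb F_2$, so each non-bridge edge appears with probability $1/2$. Each such set is a union of edge-disjoint cycles, and so supports a circulation with entries $\pm1$. Averaging (4) gives $m\le G\sum_e\beta_e$. Therefore
$$P(\tau,\epsilon)\ge L(f,\theta)\ge\epsilon^2G^2\sum_e\beta_e\ge m\epsilon^2G.$$
Combining this with (5) and Prop. 1(a) proves the bound.

For tightness, take an even number $m$ of parallel links with unit slopes, demand $3m$, $\epsilon=1$, and $\delta\le1/2$. Let $\sigma\in\{\pm1\}^m$ sum to zero, and set $\theta:=2(\mathbf 1-\sigma)$. Then $G=1$ and $x_0=3\cdot\mathbf 1+\sigma$. With $t:=1/(8\sqrt m)$, both $\tau_0$ and $\tau:=\tau_0-t\sigma$ lie in $\mathcal T(1,\delta)$. We have $P(\tau_0,1)=14m+\sqrt{10m}\le17m$, while
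$$P(\tau_0,1)-P(\tau,1)=\sqrt m\Big(\sqrt{10}-\sqrt{9+(1-t)^2}\Big)-t^2m\ge\frac{t\sqrt m}4-t^2m=\frac1{64}.\qquad∎$$

### B. Characterization of the Loss from a Misjudged Radius

Without the utilization constraint, the loss is governed by three scalars. Write $r_-:=\min\{r,1\}$ and $r_+:=\max\{r,1\}$, and define
$$k:=\max\Big\{1-b-aX,\ \frac{2(1-a)X+r_-(1-X)_+}{r_+}\Big\},\qquad \Psi_r(a,b,X):=b^2+a^2X+k. \tag{6}$$

**Theorem 2 (Exact Loss from a Misjudged Radius).** *For every $r\ge0$,*
$$\frac1{\rho(r)}=\inf\{\Psi_r(a,b,X):\ a,b\in[0,1],\ X\ge0\}.$$
*The supremum defining $\rho(r)$ is approached by instances in which $x_{r\epsilon}$ is positive on every edge.*

*Proof.* Step 1 proves the upper bound on $\rho(r)$. Steps 2–4 construct matching instances.

*Step 1: Upper bound.* Fix an instance, $\epsilon>0$, and $\mu\in\mathcal D_\epsilon$. Let $x:=x_{r\epsilon}$ and $z:=x_\epsilon$. Let $f$ be the random equilibrium under the toll $Bx$, and put $\lambda:=\mathbb E_\mu[L(f,\alpha)]>0$. Since the offsets are non-negative, $\mathbb E\|f\|_B^2\le\lambda$.

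Split the edges into $E_+:=\{e:z_e\ge x_e\}$ and $E_-:=E\setminus E_+$. Subscripts $+$ and $-$ on inner products and norms denote the $B$-inner product restricted to these sets. Define $b,X\ge0$ and $a\in[0,1]$ by
$$\|z-x\|_+^2=b^2\lambda,\qquad \|x\|_-^2=X\lambda,\qquad \langle z,x\rangle_-=aX\lambda,$$
with $a:=0$ if $X=0$. By Cauchy–Schwarz, $\|z\|_-^2\ge a^2X\lambda$ and $\|z-x\|_-^2\ge(1-a)^2X\lambda$. Hence
$$\|z\|_B^2\ge(b^2+a^2X)\lambda,\qquad\|z-x\|_B^2\ge\big(b^2+(1-a)^2X\big)\lambda. \tag{7}$$

On $E_+$ we have $(f_e-z_e)(z_e-x_e)\le f_e(z_e-x_e)-(z_e-x_e)^2$. On $E_-$ the same product is at most $z_e(x_e-z_e)$. Taking expectations in (3) and applying Cauchy–Schwarz gives
$$\lambda\le\mathrm{OPT}(\epsilon)+(b-b^2)\lambda+(a-a^2)X\lambda. \tag{8}$$

For a second inequality, note that $x$ minimizes over $F$ the sum of $\|\cdot\|_B^2$ and a convex function. Thus
$$L(x,\theta)+r\epsilon\|x\|+\|z-x\|_B^2\le L(z,\theta)+r\epsilon\|z\|\le r_+\mathrm{OPT}(\epsilon)-(r_+-1)\|z\|_B^2 .$$
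We have $L(x,\theta)\ge X\lambda$, and Prop. 1(a) gives $L(x,\theta)+\epsilon\|x\|\ge\lambda$. Together these imply $L(x,\theta)+r\epsilon\|x\|\ge\big(X+r_-(1-X)_+\big)\lambda$. Substituting this and (7), we obtain
$$r_+\mathrm{OPT}(\epsilon)/\lambda\ge r_+(b^2+a^2X)+2(1-a)X+r_-(1-X)_+. \tag{9}$$
By (8) and (9), $\mathrm{OPT}(\epsilon)/\lambda\ge\Psi_r(a,b,X)$. Values $b>1$ do not affect the infimum, since they give $\Psi_r>1=\Psi_r(0,0,0)$.

*Step 2: A network with three flows.* By continuity of $\Psi_r$, it suffices to treat rational $a,b\in(0,1)$ and $X>0$. Choose a positive integer $K$ such that $aK$ and $bK$ are integers, and let $n>K$. The demand is $K$. We allow zero slopes until Step 4.

For each $t\in\{0,\dots,n-1\}$, create nodes $(t,1),(t,2),(t,3)$ and five edges:

- a *first edge* $(t,1)\to(t,2)$, of slope $b^2$;
- a *second edge* $(t,2)\to(t,3)$, of slope $a^2X$;
- a *$z$-connector* $(t,3)\to(t+K,1)$;
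- an *$f$-connector* $(t,2)\to(t+bK,1)$;
- an *$x$-connector* $(t,3)\to(t+aK,2)$.

If a connector's head would have index at least $n$, replace it by a *boundary edge* of the same type that ends at $d$. Also add boundary edges from $s$: of type $z$ to $(t,1)$ for $t<K$, of type $f$ to $(t,1)$ for $t<bK$, and of type $x$ to $(t,2)$ for $t<aK$. Connectors and boundary edges have slope zero. The lexicographic order on nodes shows that the network is acyclic.

The edges of each type determine a feasible flow:

- $z$ sends one unit along each of $K$ paths, which together cover each first and each second edge once;
- $f$ sends $1/b$ along each of $bK$ paths, which together cover each first edge once;
- $x$ sends $1/a$ along each of $aK$ paths, which together cover each second edge once.

Each connector and boundary edge is used by exactly one of these flows, namely that of its type.

*Step 3: Offsets.* Let $k$ be as in (6), and set $\Pi:=2aX+r_+k$. Then
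$$\Pi-2X\ge r_-(1-X)_+. \tag{10}$$
Define two potentials on the nodes:

| | $s$ | $(t,1)$ | $(t,2)$ | $(t,3)$ | $d$ |
|---|---|---|---|---|---|
| $\pi$ | $-2-X$ | $\Pi t/K$ | $\Pi t/K$ | $\Pi t/K+2aX$ | $\Pi n/K+2+3X$ |
| $\psi$ | $0$ | $t/K$ | $t/K+b$ | $t/K+b+aX$ | $n/K+1+X$ |

On every boundary edge, $0\le\Delta\psi\le2+X\le\Delta\pi$. Choose nominal offsets $\theta$ and a shift $v$ as follows, and let $\alpha:=\theta+v$.

| Edge | $\Delta\pi$ | $\Delta\psi$ | $\theta_e$ | $v_e$ |
|---|---|---|---|---|
| first | $0$ | $b$ | $0$ | $0$ |
| second | $2aX$ | $aX$ | $0$ | $0$ |
| $f$-connector | $b\Pi$ | $0$ | $b\Pi/(1+r)$ | $-\theta_e$ |
| $z$-connector, $r\le1$ | $k$ | $1-b-aX$ | $k$ | $0$ |
| $z$-connector, $r>1$ | $rk$ | $1-b-aX$ | $0$ | $k$ |
| $x$-connector, $r\le1$ | $a(\Pi-2X)$ | $a(1-X)$ | $\Delta\pi-rv_e$ | $a(1-X)_+$ |
| $x$-connector, $r>1$ | $a(\Pi-2X)$ | $a(1-X)$ | $\Delta\pi$ | $0$ |
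| boundary, type $x$ or $z$ | | | $\Delta\pi$ | $0$ |
| boundary, type $f$ | | | $(\Delta\pi+r\Delta\psi)/(1+r)$ | $\Delta\psi-\theta_e$ |

Checking each row against (6) and (10) shows that $\theta,\alpha\ge0$ and that, on every edge,
$$\theta_e+2\beta_ex_e+r|v_e|=\Delta\pi_e, \tag{11}$$
$$\alpha_e+\beta_e(f_e+x_e)\ge\Delta\psi_e,\quad\text{with equality if }f_e>0. \tag{12}$$
By (12), $f$ is an equilibrium for the offsets $\alpha$ and the toll $Bx$. The number of boundary edges and their offsets are bounded independently of $n$, so
$$L(f,\alpha)=n+O(1),\qquad L(z,\alpha)=n\Psi_r(a,b,X)+O(1). \tag{13}$$

*Step 4: Positive slopes and the ambiguity ball.* Fix $n$, and let $\xi\downarrow0$. Set
$$\beta^\xi:=\beta+\xi\mathbf 1,\qquad x^\xi:=(1-\xi-\xi^2)x+\xi z+\xi^2f>0 .$$
Choose $u_e\in[\,|v_e|+\xi^3,\ |v_e|+2\xi^3]$ so that $w_e:=u_e/x^\xi_e$ is rational. Let $\nu$ number the nodes in topological order, and define
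$$\theta^\xi_e:=\Delta(\pi+\sqrt\xi\,\nu)_e-2\beta^\xi_ex^\xi_e-ru_e,\qquad\alpha^\xi:=\theta^\xi+v,\qquad\epsilon:=\|x^\xi\|_w=\sqrt{u^\top x^\xi}.$$
By (11), $\theta^\xi_e=\theta_e+\sqrt\xi\,\Delta\nu_e+O(\xi)$, with $\Delta\nu_e\ge1$. Thus $\theta^\xi,\alpha^\xi\ge0$ for small $\xi$. We apply Lemma 1 to the instance $(\beta^\xi,\theta^\xi)$ with weights $w$, suppressing the common rescaling of radii, and verify four facts.

(i) *The robust flow for radius $r\epsilon$ is $x^\xi$.* At $x^\xi$, the gradient of $L(\cdot,\theta^\xi)+r\epsilon\|\cdot\|_w$ has entries $\theta_e^\xi+2\beta_e^\xi x_e^\xi+ru_e$. These are potential differences, so the gradient is orthogonal to every circulation.

(ii) *The shift $v$ is admissible at radius $\epsilon$.* Indeed, $\|v\|_*^2=\sum_ev_e^2x^\xi_e/u_e\le u^\top x^\xi=\epsilon^2$.

(iii) *$\limsup_{\xi\to0}\mathrm{OPT}(\epsilon)\le L(z,\alpha)$.* We have
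$$\epsilon^2\|z\|_w^2=(u^\top x^\xi)\sum_eu_ez_e^2/x^\xi_e .$$
Since $x^\xi\ge\xi z$, the edges with $v_e=0$ contribute $O(\xi^2)$ to the sum. If $r\le1$, then $v$ vanishes on the support of $z$, so the product tends to $0=(v^\top z)^2$. If $r>1$, then $v$ vanishes on the support of $x$, and $u^\top x^\xi=\xi v^\top z+O(\xi^2)$. The only edges with $v_ez_e\ne0$ are then $z$-connectors, on which $x^\xi_e=\xi z_e$. The sum therefore equals $v^\top z/\xi+O(\xi^2)$. In both cases $\epsilon\|z\|_w\to v^\top z$, and the claim follows by using $z$ in (2).

(iv) *The equilibrium latency at $\alpha^\xi$ under the toll $(\beta_e^\xi x_e^\xi)_e$ tends to $L(f,\alpha)$.* Any limit point $f'$ of the equilibria satisfies (1) for the data of Step 3. Adding the variational inequalities of $f$ and $f'$ gives $\|f-f'\|_B=0$, so $Bf'=Bf$. Both flows then minimize the linear function with coefficients $c:=Bf+\alpha+Bx$ over $F$. Hence
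$$L(f',\alpha)=c^\top f'-x^\top Bf'=c^\top f-x^\top Bf=L(f,\alpha).$$

Facts (i)–(iv) give $\rho(r)\ge L(f,\alpha)/L(z,\alpha)$. Letting $n\to\infty$ in (13) completes the proof. ∎

**Corollary 1.** *For $r\le1$, let $\kappa_r:=\sqrt{(1-r)(2-r)}-(1-r)$. Then*
$$\rho(r)=\frac1{1-2\kappa_r^2}\quad\text{for }0\le r\le\tfrac23,\qquad\rho(r)=\frac1{1-r+r^2}\quad\text{for }\tfrac23\le r\le1 .$$
*In particular, $\rho(0)=(5+4\sqrt2)/7$. As $r\to\infty$, $\rho(r)=(1+o(1))\sqrt{r/8}$. Moreover, $\rho(r)>4/3$ if $r<(6-\sqrt2)/8\approx0.573$ or $r>8/5$.*

*Proof.* Let $r\le1$, $\bar r:=1-r$, and $\bar a:=1-a$. Then $\Psi_r\ge\max\{\Psi',\Psi''\}$, with equality when $X\le1$, where
$$\Psi':=1-b+b^2-\bar aX+\bar a^2X,\qquad\Psi'':=r+\bar rX+b^2+\bar a^2X .$$
The number $\kappa_r\in[0,\frac12)$ solves $\kappa^2=(1-2\kappa)\bar r$. Let $\kappa:=\min\{\kappa_r,\bar r\}$, which equals $\kappa_r$ for $r\le2/3$ and $\bar r$ for $r\ge2/3$. We have the identity
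$$2\kappa\Psi'+(1-2\kappa)\Psi''=r+2\kappa\bar r-\kappa^2+(b-\kappa)^2+X\big[(\bar a-\kappa)^2+(1-2\kappa)\bar r-\kappa^2\big].$$
The last two terms are non-negative. They vanish at $b=\bar a=\kappa$ and $X=(\bar r-\kappa)/(\bar r+\kappa)$, with $X:=0$ if $r=1$. At that point $\Psi'=\Psi''$ and $X\le1$. Thus $1/\rho(r)=r+2\kappa\bar r-\kappa^2$, which gives both formulas. Also, $\kappa_r^2>1/8$ exactly when $r<(6-\sqrt2)/8$.

For $r\ge2$, the choice $b=0$, $a=\sqrt{2/r}$, $X=1/a$ gives $\Psi_r\le\sqrt{8/r}$. Conversely, every value $\Psi$ of $\Psi_r$ satisfies $\Psi\ge b^2$, $\Psi\ge1-b-aX$, and
$$\Psi\ge X\big(a^2+2(1-a)/r\big)\ge aX\big(\sqrt{8/r}-2/r\big).$$
Hence $1\le\Psi+\sqrt\Psi+\Psi/(\sqrt{8/r}-2/r)$, which yields the asymptotic formula.

Finally, for $8/5<r\le4$ we have $\Psi_r(\frac12,\frac14,\frac32-\frac2r)=\frac7{16}+\frac1{2r}<\frac34$. Larger $r$ are covered because $\Psi_r$ is non-increasing in $r$ for $r\ge1$. ∎

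**Remark 2.** By Prop. 1(c), whenever $\rho(r)>4/3$ there are instances on which $\tau_{r\epsilon}$ has strictly larger worst-case latency than no toll. For $r=0$, choosing a different toll that is optimal at the offsets $\theta$ does not help. In our instances $x_0>0$, so any such toll differs from $\tau_0$ by a vector orthogonal to all circulations. It therefore induces the same equilibrium for every $\alpha$.

### C. Characterization of the Loss from an Unknown Radius

A designer who does not know the radius need not use any of the tolls $\tau_\epsilon$. The designer could instead shrink them, average them, or assign different parts of the network to different radii. No such scheme improves the worst-case guarantee of the zero toll.

**Theorem 3 (Optimality of the Zero Toll for an Unknown Radius).** *For every $\gamma>0$, there is an instance on which every $\tau\in\mathbb R^E$ satisfies*
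$$W(\tau,\epsilon)\ge\Big(\frac43-\gamma\Big)\mathrm{OPT}(\epsilon)\quad\text{for some }\epsilon>0 .$$
*Consequently $\rho^\star=4/3$, even if subsidies are allowed.*

The network is a chain of Pigou-type gadgets. As the radius grows, short routes become unreliable, and traffic must cross longer stretches of the chain. Each gadget therefore faces $J$ very different loads. We show that its tolls can be useful for at most one of them.

*Proof.* Prop. 1(c) gives $\rho^\star\le4/3$, so it remains to construct the instance.

*Step 1: The network.* Fix integers $J,K\ge2$, let $n:=K^J$, and let $N\ge n$ be an integer. The demand is $n$. For $i\in[n]$, *gadget $i$* consists of an input node and an output node joined by $J+1$ parallel edges:

- a *main edge* $c_i$, with slope $1$ and nominal offset $0$;
- for each *level* $j\in[J]$, a *side edge* $o_{ij}$ with nominal offset $4K^{j-1}$.

For $i<n$, a *chain edge* joins the output of gadget $i$ to the input of gadget $i+1$. For each level $j$, partition the gadgets into consecutive blocks of length $K^j$. Each block has a level-$j$ *entry* from $s$ to its first input and a level-$j$ *exit* from its last output to $d$. Entries, exits, and chain edges have nominal offset $0$. All edges other than main edges have slope $1/N$.

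We apply Lemma 1 with weight $\omega_j:=N^{2(J-j)+1}$ on level-$j$ side edges, weight $\omega_j/N$ on level-$j$ entries and exits, and weight $1$ on the remaining edges. Fix an arbitrary toll $\tau$.

*Step 2: One disturbance per level.* For $j\in[J]$ and $h\in[0,2K^j]^n$, modify the nominal offsets as follows:

- add $h_i$ to the offset of $o_{ij}$;
- raise the offsets of side edges of level below $j$ to $4K^j$;
- raise the offsets of entries and exits of level below $j$ to $2K^{2j}$.

Let $t_i$ be the resulting equilibrium flow through gadget $i$. It is continuous in $h$, so Brouwer's theorem gives an $h$ with
$$h_i=\min\{t_i,\,2K^j\}\qquad\forall i\in[n]. \tag{14}$$
Fix such an $h$ for each level, and call the resulting offset vector $\alpha^j$. Under $\alpha^j$, every side edge of gadget $i$ other than $o_{ij}$ has latency at least $4K^j\ge2h_i$.

*Step 3: Each gadget is tuned to at most one level.* Let $y_i$ be the flow on $c_i$ under $\alpha^j$. Call gadget $i$ *tuned to level $j$* if both $c_i$ and $o_{ij}$ carry flow under $\alpha^j$ and $h_i-y_i>K^{j-1}$. In that case the two edges have equal tolled costs, so
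$$\tau(c_i)-\tau(o_{ij})\ge4K^{j-1}+h_i-y_i>5K^{j-1}.$$
Suppose the gadget were also tuned to a level $l<j$. Under $\alpha^l$, the edge $c_i$ carries flow and $o_{ij}$ has its nominal offset. This gives
$$\tau(c_i)-\tau(o_{ij})\le4K^{j-1}+n/N\le5K^{j-1},$$
a contradiction. Hence some level $j$ has at most $n/J$ tuned gadgets. We fix this level for the rest of the proof.

*Step 4: The latency under $\alpha^j$.* Let $L_i$ be the total latency incurred in gadget $i$. If $o_{ij}$ is unused, then
$$L_i\ge y_i^2+2h_i(t_i-y_i)\ge2h_it_i-h_i^2\ge h_it_i .$$
If $o_{ij}$ is used, then
$$L_i\ge y_i^2+h_i(t_i-y_i)=h_it_i-y_i(h_i-y_i).$$
The subtracted term is at most $h_i^2/4\le K^{2j}$ for a tuned gadget, and at most $2K^{2j-1}$ for an untuned one.

Decompose the equilibrium into paths. Let $\varphi$ be the fraction of the demand that uses an entry or exit of level below $j$. Each such user incurs latency at least $2K^{2j}$ outside the gadgets. Every other user crosses at least $K^j$ gadgets. Writing $\hat h_i:=h_i/K^j$ and $\hat t_i:=t_i/K^j$, we obtain $\frac1n\sum_i\hat t_i\ge1-\varphi$ and
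$$\frac{g(\alpha^j,\tau)}{nK^{2j}}\ge\frac1n\sum_i\hat h_i\hat t_i+2\varphi-\frac2K-\frac1J .$$
By (14), $\hat h_i\hat t_i\ge\hat h_i^2$ and $\hat h_i\hat t_i\ge2\hat t_i-1$. We combine these with coefficients $1/3$ and $2/3$. Setting $H:=\frac1n\sum_i\hat h_i^2\in(0,4]$, we get
$$\frac{g(\alpha^j,\tau)}{nK^{2j}}\ge\frac H3+\frac23(1-2\varphi)+2\varphi-\frac2K-\frac1J\ge\frac{H+2}3-\frac2K-\frac1J. \tag{15}$$

*Step 5: The benchmark.* Let $\epsilon:=\|\alpha^j-\theta\|_*>0$. The error terms below refer to $N\to\infty$ with $J$ and $K$ fixed, and are uniform in $\tau$. Every modified edge of level below $j$ has weight at least $N\omega_j$, so
$$\epsilon^2=\omega_j^{-1}\big(nK^{2j}H+O(1/N)\big).$$
Let $z$ send $K^j$ units through each level-$j$ block, using the block's entry and exit. In each gadget, $z$ splits this flow equally between $c_i$ and $o_{ij}$. Apart from the edges $o_{ij}$, it uses only edges of weight at most $\omega_j/N$. Hence
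$$\|z\|_w^2=\omega_j\big(nK^{2j}/4+O(1/N)\big),\qquad L(z,\theta)=nK^{2j}\Big(\frac14+\frac2K\Big)+O(1/N).$$
Using $z$ in (2) gives
$$\frac{\mathrm{OPT}(\epsilon)}{nK^{2j}}\le\frac14+\frac{\sqrt H}2+\frac2K+o(1)\le\frac{H+2}4+\frac2K+o(1). \tag{16}$$
By Lemma 1, $W(\tau,\epsilon)\ge g(\alpha^j,\tau)$. Choose $J$ and $K$ large, and then $N$ large. The ratio of (15) to (16) then exceeds $4/3-\gamma$ for every $H\in(0,4]$. These choices do not depend on $\tau$, which proves the theorem. ∎

## V. Numerical Illustration

The table compares the values of Cor. 1 with ratios of the latencies reported for the two-link network in [1, Sec. V]. For each $r$, we use the largest actual radius for which [1] reports an entry.

| $r$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
| Two-link network of [1] | $1.015$ | $1.006$ | $1.002$ | $1.001$ | $1$ |
| Worst case, $\rho(r)$ | $1.522$ | $1.429$ | $1.366$ | $1.286$ | $1$ |

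On two links, designing for half the true radius costs about $0.2\%$. In the worst case it costs $36.6\%$, which exceeds the worst-case cost of not tolling. Our extremal networks are large and have widely varying slopes. They limit the guarantees that can be proved for general networks, and need not reflect typical road networks.

## VI. Conclusion and Future Work

For affine latencies with non-negative offsets and ambiguity in the mean, we determined how the value of robust tolling depends on knowledge of the radius. With the correct radius, robust tolls can improve on the nominal toll by any factor below $(5+4\sqrt2)/7$, and by no larger one. Under the full-utilization constraint of [1], the factor is at most $1+1/(4m)$. With no knowledge of the radius, the zero toll is worst-case optimal among deterministic flow-independent tolls.

It remains open to find the best guarantee over all tolls when the radius is known to lie in a given interval. The corresponding constants for series-parallel networks and for polynomial latencies are also open.

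## References

[1] C.-Y. Chiu, S. H. Q. Li, and B. L. Ferguson, "Distributionally robust tolls for traffic networks with affine latency functions," arXiv preprint, April 2026.

[2] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] P. N. Brown and J. R. Marden, "Studies on robust social influence mechanisms: Incentives for efficient network routing in uncertain settings," *IEEE Control Systems Magazine*, vol. 37, no. 1, 2017.

[4] R. Colini-Baldeschi, M. Klimm, and M. Scarsini, "Demand-independent optimal tolls," in *Proc. ICALP*, 2018.

[5] C.-Y. Chiu and B. L. Ferguson, "Robustness of incentive mechanisms against system misspecification in congestion games," *IEEE Control Systems Letters*, vol. 9, pp. 276–281, 2025.

[6] S. Paul et al., "Topology-aware congestion pricing: Demand-robust routing using the Forman–Ricci curvature," arXiv:2609.14980, 2026.

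[7] G. Sharon, S. D. Boyles, S. Alkoby, and P. Stone, "Marginal cost pricing with a fixed error factor in traffic networks," in *Proc. AAMAS*, 2019.

[8] A. Chassein and M. Goerigk, "Compromise solutions for robust combinatorial optimization with variable-sized uncertainty," *European Journal of Operational Research*, vol. 269, no. 2, 2018.

[9] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, vol. 49, no. 2, pp. 236–259, 2002.

[10] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games and Economic Behavior*, vol. 64, no. 2, pp. 457–469, 2008.

[11] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *Journal of Computer and System Sciences*, vol. 72, no. 5, pp. 922–953, 2006.
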